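# Bilinear control of the Fokker–Planck equation with perfectly reflecting walls. Global exact controllability by electrostatic forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation
$$u_t=\operatorname{div}\big(\nabla u-(F+\nabla h)u\big)$$
with zero total flux on the boundary of a smooth bounded connected domain of $\mathbb R^d$, $d\ge2$. The smooth drift $F$ is given, and the control potential $h$ must be harmonic. We prove that every probability measure can be driven exactly onto every free trajectory of probability densities, in any positive time. The potential is smooth, and its normal derivative is supported in an arbitrarily small part of the boundary. This holds although the linearized equation may have infinitely many uncontrollable modes, and it is false in dimension one.

If $F=-\nabla V$, with $V$ analytic and satisfying an explicit nondegeneracy condition, one scalar input suffices to reach the Gibbs state exactly, from every probability measure and in any time. The input is the intensity of a point charge. The charge follows a suitable piecewise constant path, independent of the initial datum, in a small exterior ball.

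## 1. Introduction

In [1, 2], Alabau-Boussouira, Cannarsa and Urbani proved local and semi-global exact controllability to the ground state for parabolic equations $u'+Au+p(t)Bu=0$. The leading example of [2] is the Fokker–Planck equation on an interval, with Dirichlet or Neumann conditions. The perfectly reflecting condition, which is the one that conserves probability, is left aside there because it makes the domain of the generator depend on the control. The present paper is devoted to the problem
$$
\begin{cases}
u_t=\operatorname{div}\big(\nabla u-(F+b)u\big)&\text{in }(0,T)\times\Omega,\\
\big(\nabla u-(F+b)u\big)\cdot\nu=0&\text{on }(0,T)\times\partial\Omega,\\
u(0)=u_0,
\end{cases}\tag{1.1}
$$
where $u_0$ is a probability measure on $\overline\Omega$ and, throughout,

i) $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded connected open set with $C^\infty$ boundary and outer normal $\nu$,

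ii) $F\in C^\infty([0,T]\times\overline\Omega;\mathbb R^d)$ is given,

iii) the control is a force $b=\nabla h$ with $\Delta h=0$ in $\Omega$.

The solution is the law of the diffusion $dX_t=(F+b)\,dt+\sqrt2\,dW_t$, reflected at the wall. Restriction iii) is unavoidable when the force is electrostatic or gravitational and its sources lie outside the container. It is also severe: $h$ has no interior wells, and the flow of $b$ preserves volume.

Exact controllability of bilinear systems to arbitrary states is in general excluded [5], so one aims at trajectories. For the Fokker–Planck equation, global results are known when the drift can be chosen freely in the whole domain: see Porretta [20] and, on an interval with zero flux, [11]. Duprez and Lissy [10] obtained local controllability to trajectories with a drift chosen freely in an open subset. They work with absorbing walls and leave the conservative case open. Small-time global results for the heat equation on a torus, with a controlled potential, are given in [9]. To our knowledge, no exact controllability result for (1.1) under iii) was available, even a local one.

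We use two kinds of actuators:

a) **Electrodes.** For a nonempty relatively open set $\Gamma\subset\partial\Omega$, let $\mathcal H_\Gamma$ be the space of fields $\nabla h$, where $h\in C^\infty(\overline\Omega)$ is harmonic and $\partial_\nu h$ has compact support in $\Gamma$.

b) **Point charges.** For an open ball $\omega$ whose closure lies in the unbounded component of $\mathbb R^d\setminus\overline\Omega$, let $\mathcal H_\omega$ be the linear span of the Coulomb fields $E_q(x)=(x-q)/|x-q|^d$, $q\in\omega$.

With electrodes we obtain small-time global exact controllability to trajectories under i) and ii) alone (Theorem 3.1). Here the control is a function on $(0,T)\times\Gamma$. With one point charge we reach the Gibbs state of a nondegenerate analytic potential (Theorem 3.2). Here the control is scalar, as in [2], but it multiplies an operator that depends on time.

The linear test of [1, 2] fails in general for (1.1), so we work at second order. The main observation is that a short pulse applied at the wall has a quadratic effect whose sign depends on the ratio of its temporal frequency to the square of its tangential frequency. The wall also provides the compression that a harmonic force cannot produce in the interior.

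Several ideas are borrowed. The superlinear iteration follows [1]; see also [18]. Power series expansions and the use of potential flows go back to Coron and his collaborators [8]. Beauchard and Marbach [6] recovered infinitely many lost directions through quadratic terms with frequency-dependent signs, for a one-dimensional equation designed for this purpose. Runge approximation was used to move fluid particles by Glass and Horsin [13], and point vortices in [3]. The net drift caused by an oscillating potential flow is a form of Stokes drift [4]. Our boundary data and harmonic exponentials come from inverse problems [15, 7].

Section 2 collects linear estimates. Section 3 states the main results and proves a quadratic test for local exact controllability. Section 4 deals with global approximate controllability. In Section 5 we apply the test to a) and b), which completes the proofs.

## 2. Preliminaries

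We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, and set $\|f\|_\circ=\inf_{c\in\mathbb R}\|f-c\|$. The set $\mathcal P$ of probability measures on $\overline\Omega$ carries the weak topology, for which it is compact. The letter $C$ denotes constants that may vary.

For $\varphi\in L^2((0,T)\times\Omega)^d$, let $\mathcal L\varphi$ be the solution $w$, with $w(0)=0$, of
$$\frac{d}{dt}\langle w,\phi\rangle+\int_\Omega(\nabla w-Fw)\cdot\nabla\phi=\int_\Omega\varphi\cdot\nabla\phi,\qquad\forall\,\phi\in H^1(\Omega).\tag{2.1}$$
The equation and boundary condition in (1.1) amount to (2.1) with $w=u$ and $\varphi=bu$. The energy estimate reads
$$\|\mathcal L\varphi\|_{C([0,T];L^2)}+\|\mathcal L\varphi\|_{L^2(0,T;H^1)}\le C\|\varphi\|_{L^2((0,T)\times\Omega)}.\tag{2.2}$$

The *adjoint solution* with value $f\in L^2(\Omega)$ at time $t$ is defined for $s\le t$ by
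$$\psi_s+\Delta\psi+F\cdot\nabla\psi=0,\qquad\partial_\nu\psi=0,\qquad\psi(t)=f.$$
It satisfies
$$\langle\mathcal L\varphi(t),f\rangle=\int_0^t\!\!\int_\Omega\varphi\cdot\nabla\psi\tag{2.3}$$
and, by classical parabolic regularity [16],
$$\|\partial_s^j\psi(s)\|_{C^l(\overline\Omega)}\le C_{j,l}\,(t-s)^{-j-(l+d)/2}\|f\|.\tag{2.4}$$

The *free solution* ($b=0$) issued from $u_0\in\mathcal P$ is given by $\langle u(t),f\rangle=\int\psi(0)\,du_0$. It is smooth and strictly positive on $(0,T]\times\overline\Omega$. By (2.4), free evolution over a positive time is continuous from $\mathcal P$ into $L^2(\Omega)$. All our controls are bounded and vanish near $t=0$, so (1.1) has a unique solution, which is a probability density for $t>0$.

We shall use the following known result.

**Theorem 2.1** ([12]). *Let $D$ be a smooth bounded connected open set and $D_0\subset D$ a ball. Let $a,B,\beta$ be bounded coefficients and $0<\tau\le1$. For each $w_0\in L^2(D)$ there is a source $\mathsf f$, with $\|\mathsf f\|_{L^2}\le e^{C/\tau}\|w_0\|_{L^2}$, such that the solution of*
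$$w_t-\Delta w+B\cdot\nabla w+aw=\mathsf f\,1_{D_0},\qquad\partial_\nu w+\beta w=0,\qquad w(0)=w_0$$
*vanishes at time $\tau$. The constant depends only on $D$, $D_0$ and the bounds of the coefficients.*

We now fix some geometry. (For point charges, take $\Gamma=\partial\Omega$.) Choose coordinates such that $0\in\Gamma$ and, near $0$, $\Omega=\{x_d>\gamma(x')\}$ with $\gamma(0)=0$ and $\nabla\gamma(0)=0$. Set
$$\Gamma_j=\{(x',\gamma(x')):|x'|\le jR_0\},\qquad j=1,2,3,$$
with $R_0$ so small that $\Gamma_3\subset\Gamma$. Subtract from $\gamma$ a small smooth nonnegative function that is positive exactly for $|x'|<R_0$. This produces a smooth connected domain $\widetilde\Omega\supset\Omega$ with $0\in\widetilde\Omega\cap\partial\Omega\subset\Gamma_1$. Fix a ball $\widetilde\omega\Subset\widetilde\Omega\setminus\overline\Omega$, and a ball $B_0\Subset\widetilde\Omega$ centered at $0$ that meets neither $\widetilde\omega$ nor $\omega$.

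**Proposition 2.2.** *Let $[t_0,t_0+\tau]\subset[0,T]$, $\tau\le1$, and $I=[t_0,t_0+\tau/2]$. Let $S$ be either $\Gamma_2$ or a fixed ball in $\Omega$. Every adjoint solution with final time $t_0+\tau$ satisfies*
$$\|\psi(t_0)\|_\circ\le e^{C/\tau}\sup_{I\times S}\big(|\psi_t|+|\nabla\psi|\big).$$

*Proof.* Call the supremum $\epsilon$. After subtracting a constant, $|\psi|\le C\epsilon$ on $I\times S$. If $S$ is a ball, the claim follows from Theorem 2.1 by duality.

Let $S=\Gamma_2$, and extend $F$ smoothly to $\widetilde\Omega$. Theorem 2.1 gives a solution $w$ of the zero-flux Fokker–Planck equation on $I\times\widetilde\Omega$, with a source in $\widetilde\omega$, such that
$$w(t_0)=\psi(t_0)1_\Omega,\qquad w(t_0+\tau/2)=0,\qquad\|w\|_{L^2(I;H^1)}\le e^{C/\tau}\|\psi(t_0)\|.$$
Define
$$\ell(\phi)=\langle w(t_0),\phi(t_0)\rangle+\int_I\!\int_\Omega\big(w\phi_t-(\nabla w-Fw)\cdot\nabla\phi\big).$$
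The adjoint equation gives $\ell(\psi)=\|\psi(t_0)\|^2$.

Take $\phi(t,x)=\chi(x)\psi(t,\pi(x))$, where $\pi$ is the projection onto $\partial\Omega$ and $\chi$ is a cutoff equal to $1$ near $\Gamma_1$ and supported in a thin collar over $\Gamma_2$. Then $\|\phi\|_{C^1(I\times\overline\Omega)}\le C\epsilon$. Since $\psi-\phi$ vanishes on $\Gamma_1$, its extension by zero is an admissible test function in $\widetilde\Omega$ that vanishes on $\widetilde\omega$. Hence $\ell(\psi-\phi)=0$, and
$$\|\psi(t_0)\|^2=\ell(\phi)\le e^{C/\tau}\|\psi(t_0)\|\,\epsilon.\qquad\square$$

The next statement is a version of Runge's theorem.

**Proposition 2.3.** *Let $K\subset\Omega\cup B_0$ be a finite disjoint union of compact convex sets, and let $P$ be harmonic near $K$. On $K\cap\overline\Omega$, the field $\nabla P$ is a uniform limit of elements of $\mathcal H_\Gamma$, and also of elements of $\mathcal H_\omega$.*

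*Proof.* Consider the solutions of $\Delta h=f$ in $\widetilde\Omega$, $\partial_\nu h=0$, where $f\in C_c^\infty(\widetilde\omega)$ has zero mean. Their gradients, restricted to $\Omega$, belong to $\mathcal H_\Gamma$. Let $\mathbf m$ be a vector measure on $K$ that annihilates these gradients, and solve $\Delta w=\operatorname{div}\mathbf m$ in $\widetilde\Omega$, $\partial_\nu w=0$.

Then $\int wf=0$ for all such $f$, so we may assume $w=0$ in $\widetilde\omega$. Since $d\ge2$, the set $\widetilde\Omega\setminus K$ is connected, and therefore the distribution $w$ is supported in $K$. It follows that $\int\nabla P\cdot d\mathbf m=-w(\Delta P)=0$. The Hahn–Banach theorem gives the first claim.

For the second, use $w(q)=\int E_q\cdot d\mathbf m$. Its Laplacian is a nonzero multiple of $\operatorname{div}\mathbf m$, and if $w$ vanishes in $\omega$, it vanishes in $\mathbb R^d\setminus K$. $\square$

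## 3. Main results

**Theorem 3.1.** *Assume i) and ii). Let $\Gamma\subset\partial\Omega$ be nonempty and relatively open, and let $T>0$. Let $u_0,\bar u_0\in\mathcal P$, and let $\bar u$ be the free solution issued from $\bar u_0$. Then there exists $g\in C_c^\infty((0,T)\times\Gamma)$, with $\int_{\partial\Omega}g(t)=0$ for all $t$, such that the solution of (1.1) with*
$$b=\nabla h,\qquad\Delta h=0\ \text{ in }\Omega,\qquad\partial_\nu h=g\ \text{ on }\partial\Omega$$
*satisfies $u(T)=\bar u(T)$.*

When $F=-\nabla V$ with $V\in C^\infty(\overline\Omega)$, one may take for $\bar u$ the ground state, that is, the Gibbs density $e^{-V}/\int_\Omega e^{-V}$. Our second result requires the following condition.

**(ND)** $V$ is real analytic in $\Omega$, and the functions $1$, $|\nabla V|^2$, $\Delta V$ are linearly independent on some connected open piece $\Sigma\subset\Omega$ of a level set of $V$ on which $\nabla V\neq0$.

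**Theorem 3.2.** *Assume i), and let $F=-\nabla V$, where $V\in C^\infty(\overline\Omega)$ satisfies (ND). Let $\omega$ be as in b), and let $T>0$. There is a piecewise constant path $q:[0,T]\to\omega$, whose jumps accumulate at a single instant, with the following property. For every $u_0\in\mathcal P$ there exists $p\in C_c^\infty(0,T)$ such that the solution of (1.1) with $b=p(t)E_{q(t)}$ satisfies*
$$u(T)=e^{-V}\Big/\int_\Omega e^{-V}.$$

Condition (ND) excludes constant and quadratic potentials. It holds in every domain for the double well $V=(x_1^2-1)^2+x_2^2+\dots+x_d^2$. Indeed, on a level set the three functions are polynomials in $x_1$ of degrees $0$, $6$ and $2$.

**Remark 3.3.** Let $F=0$ and $\bar u=1/|\Omega|$.

1. *The linear test can fail.* The linearized problem is $z_t=\Delta z$, $\partial_\nu z=\bar ug$. Since $g$ has zero mean, it does not act on Neumann eigenfunctions that are constant on $\partial\Omega$. In a ball, all radial modes are lost, even if $\Gamma=\partial\Omega$.

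2. *Perfect reflection is needed.* Under the condition $\partial_\nu u=0$ used in [2], the function $v=u-\bar u$ solves $v_t=\Delta v-b\cdot\nabla v$, $\partial_\nu v=0$. By backward uniqueness [17], no bounded harmonic force brings a nonuniform density to $\bar u$.

3. *Theorem 3.1 is false for $d=1$.* On $(0,1)$ the admissible forces are $b=p(t)$. If $\bar x(t)$ is the mean of $u(t)$, the variance has derivative $2-2[(x-\bar x)u]_0^1\le2$. Going from a Dirac mass to the uniform law therefore takes time at least $1/24$.

### 3.1. A quadratic test

Fix a free solution $\bar u$; constants may now depend on it. A *pulse* of scale $r$ and order $k$ at time $t_*\ge T/2$ is a smooth field $b$, supported in $t_*<t<t_*+r^2$, such that $b$ and its linear response $z=\mathcal L(b\bar u)$ satisfy
$$\|b\|_{C^l([0,T]\times\overline\Omega)}\le r^{-2l-3}\quad(l\le k),\qquad\|z(t)\|\le r^k\quad(t\ge t_*+r).\tag{3.1}$$
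We call $[t_*,t_*+r)$ its *slot*, and define its quadratic effect by
$$Q_b(\psi)=\iint z\,b\cdot\nabla\psi\,dx\,dt.$$

A collection of pulses satisfies **condition (Q)** if there are an integer $m\ge1$, a number $\vartheta\in(0,1]$ and constants $C_k$, $k\ge3$, for which the following holds. Whenever $[t_0,t_0+\tau]\subset[T/2,T]$, $\tau\le1$ and $0<r\le e^{-C_k/\tau}$, the collection contains pulses $b_j$ of scale $r$ and order $k$, with disjoint slots in $I=[t_0,t_0+\tau/2]$, such that
$$\|\psi(t_0)\|_\circ\le r^{-m}\max_jQ_{b_j}(\psi)^++r^\vartheta\tag{3.2}$$
for every adjoint solution with $\|\psi(t_0+\tau)\|\le1$.

The positive part in (3.2) matters, because changing the sign of a pulse does not change its quadratic effect.

**Proposition 3.4.** *Assume (Q). There are $\delta_0>0$ and a sequence of pulses $b_j$ from the collection, with successive slots accumulating only at some $T_*\le3T/4$, with the following property. If $u(T/2)$ is a probability density and $\|u(T/2)-\bar u(T/2)\|\le\delta_0$, there are numbers $a_j\ge0$ such that $b=\sum a_jb_j$ is smooth on $[0,T]\times\overline\Omega$ and gives $u(T)=\bar u(T)$.*

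*Proof.* **First step.** Fix an integer $n\ge1$, and set
$$\kappa_n=\frac1{10(m+6+n)},\qquad k=\frac2{\kappa_n}+1.$$
Let $v=u-\bar u$. We show that there is a constant $K_n$ such that, if $\|v(t_0)\|\le\delta\le e^{-K_n/\tau}$, some combination $b$ of the pulses given by (Q) for $r=\delta^{\kappa_n}$ satisfies
$$\|v(t_0+\tau)\|\le\delta^{1+\kappa_n\vartheta/2},\qquad\|b\|_{C^n}\le\delta^{1/5}.\tag{3.3}$$

Let $v^0$ be the free evolution of $v(t_0)$. Let $z_j$ be the linear response to $b_j$, and put $w_j=\mathcal L(b_jz_j)(t_0+\tau)$. For $f=\psi(t_0+\tau)$, formula (2.3) gives $Q_{b_j}(\psi)=\langle w_j,f\rangle$. Since $v(t_0)$ has zero mean, (3.2) yields
$$\langle-v^0(t_0+\tau),f\rangle\le\delta r^{-m}\max_j\langle w_j,f\rangle^++\delta r^\vartheta,\qquad\|f\|\le1.$$
The first term on the right is the support function of the compact convex set $\{\sum\alpha_jw_j:\alpha_j\ge0,\ \sum\alpha_j\le\delta r^{-m}\}$. By the separation theorem, there are such $\alpha_j$ with
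$$\Big\|v^0(t_0+\tau)+\sum_j\alpha_jw_j\Big\|\le\delta r^\vartheta.\tag{3.4}$$

Take $b=\sum\sqrt{\alpha_j}\,b_j$. The supports are disjoint, so (3.1) gives $\|b\|_\infty\le\delta^{2/5}$ and $\|b\|_{C^n}\le\delta^{1/5}$. With $z=\sum\sqrt{\alpha_j}\,z_j$, we have $v=v^0+z+\mathcal L(bv)$. Three applications of (2.2) show that, in $C([t_0,t_0+\tau];L^2)$,
$$v=O(\delta^{2/5}),\qquad v-z=O(\delta^{4/5}),\qquad v=v^0+z+\mathcal L(bz)+O(\delta^{6/5}).$$

There are at most $1/r$ pulses, $\alpha_j\le1$, and $r^{k-1}=\delta^2$. Hence $\|z(t_0+\tau)\|\le\delta^2$. On the time support of $b_j$, the responses to later pulses vanish and those to earlier pulses obey (3.1), so $\|z-\sqrt{\alpha_j}z_j\|\le\delta^2$ there. Consequently,
$$\mathcal L(bz)(t_0+\tau)=\sum_j\alpha_jw_j+O(\delta^2).$$
By (3.4), $\|v(t_0+\tau)\|\le\delta^{1+\kappa_n\vartheta}+C\delta^{6/5}$. This gives (3.3) if $K_n$ is large.

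**Iterative step.** Choose an increasing sequence $L_n\to\infty$ such that
$$\frac{K_n}{L_n}\Big(1+\frac2{\kappa_n\vartheta}\Big)\le2^{-n-2}\min\{1,T\}.$$
Start at time $T/2$ with $\delta_0=e^{-L_1}$. If the current bound is $\delta=e^{-L}$, with $L_n\le L<L_{n+1}$, apply the first step with this $n$ and with $\tau=K_n/L$. Then replace $L$ by $(1+\kappa_n\vartheta/2)L$. The bounds, the intervals and the pulses do not depend on $u$; only the amplitudes do.

The steps with a given $n$ are finite in number and last at most $2^{-n-2}T$ in total. The intervals therefore accumulate at some $T_*\le3T/4$, while $L\to\infty$ and $n\to\infty$. By (3.3), all derivatives of $b$ tend to zero as $t\uparrow T_*$, so its extension by zero is smooth. Moreover $v(T_*)=0$, whence $v(T)=0$. $\square$

## 4. Global results

**Theorem 4.1.** *Assume i) and ii). Let $\mathcal H$ be $\mathcal H_\Gamma$ or $\mathcal H_\omega$, and let $T>0$ and $u_0\in\mathcal P$. The states $u(T)$ produced by finite sums $b=\sum p_i(t)\beta_i(x)$, with $p_i\in C_c^\infty(0,T)$ and $\beta_i\in\mathcal H$, are dense in $\mathcal P$.*

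*Proof.* **First step: moving mass.** Let $(O_i)$ and $(O_i')$ be finite families of relatively open subsets of $\overline\Omega$. We write $(O_i)\to(O_i')$ if, for all compact $K_i\subset O_i$, there are compact $K_i'\subset O_i'$ with the following property. Given $\eta>0$, on every sufficiently short interval $[t_1,t_2]\subset(0,T]$ some control of the above form, supported in $(t_1,t_2)$, gives
$$\int_{K_i'}u(t_2)\ge\int_{K_i}u(t_1)-\eta\tag{4.1}$$
for all $i$ and all probability densities $u(t_1)$. This relation is transitive.

Suppose that $D_i\subset\Omega\cup B_0$ are disjoint compact convex sets and $P_i$ are harmonic polynomials. Suppose also that $\phi_i\in C^\infty([0,1]\times\overline\Omega;[0,1])$ satisfy
$$\operatorname{supp}\phi_i(s)\subset D_i,\qquad\partial_s\phi_i+\nabla P_i\cdot\nabla\phi_i\ge0,\qquad\partial_\nu\phi_i\le0.\tag{4.2}$$
Given $\eta'>0$, Proposition 2.3 provides $\beta\in\mathcal H$ with $|\beta-\nabla P_i|\le\eta'$ on each $D_i\cap\overline\Omega$. Let $s(t)$ increase from $0$ to $1$, with $\dot s\in C_c^\infty(t_1,t_2)$, and take $b=\dot s\beta$. Then
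$$
\begin{aligned}
\frac d{dt}\int_\Omega u\,\phi_i(s(t))&=\int_\Omega u\big[\dot s(\partial_s\phi_i+\beta\cdot\nabla\phi_i)+\Delta\phi_i+F\cdot\nabla\phi_i\big]-\int_{\partial\Omega}u\,\partial_\nu\phi_i\\
&\ge-C\eta'\dot s-C,
\end{aligned}
$$
where $C$ depends only on $F$ and the $\phi_i$. Thus (4.1) holds with $K_i'=\operatorname{supp}\phi_i(1)$ whenever $\phi_i(0)=1$ on $K_i$.

**Second step: elementary moves.** An open convex set $O\Subset\Omega$ can be translated by a vector $e$, provided that $D=\overline O+[0,1]e$ lies in $\Omega$. It suffices to take $P=e\cdot x$ and $\phi=\phi_0(x-se)$, with $\phi_0$ a cutoff in $O$. The case $e=0$ *holds* the set $O$ while another set is moved.

Next, let $B\subset B_0$ be a small closed ball centered at $0$, of radius $2\ell$, and let $x_*=\ell e_d$. We claim that $0$ has a relatively open neighborhood $U\subset B$ in $\overline\Omega$ such that
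$$U\to B(x_*,4\epsilon)\qquad\text{for every small }\epsilon>0,\tag{4.3}$$
by two moves with $D=B$.

For the first move, let
$$P=-x_d-A\big(|x'|^2-(d-1)x_d^2\big).$$
This polynomial is harmonic. Choose $A$ so that the Hessian of $P(x',\gamma(x'))$ at $0$ is at most $-2\,\mathrm{Id}$. Use the coordinates $X=(X',X_d)$, where $X'=\pi(x)'$ and $X_d=\operatorname{dist}(x,\partial\Omega)$. Near $0$ we have $\partial_\nu|X|^2=0$ and
$$\nabla P\cdot\nabla|X|^2\le-2X_d-4|X'|^2+C\big(|X|X_d+|X|^3\big)\le-|X|^2.$$
Let $\theta$ be a nonincreasing cutoff on $[0,\infty)$ with small support, equal to $1$ on $[0,c]$, $c>0$. For every $\lambda>0$, the pair $\lambda P$, $\phi=\theta(e^{\lambda s}|X|^2)$ satisfies (4.2). With $U=\{|X|^2<c\}$ and $\lambda$ large, we get $U\to\overline\Omega\cap B(0,\epsilon)$.

For the second move, take
$$P=(\ell-\epsilon)x_d,\qquad x_s=\big(\epsilon+s(\ell-\epsilon)\big)e_d,\qquad\phi=\theta_1(|x-x_s|/\epsilon),$$
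where $\theta_1$ is smooth and nonincreasing, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. A boundary point in the support of $\phi$ has $|x'|\le3\epsilon$, so that
$$(x-x_s)\cdot(\nabla\gamma(x'),-1)\ge\epsilon-C\epsilon^2>0.$$
Hence $\partial_\nu\phi\le0$, and (4.3) follows.

**Third step: rearrangement.** It is enough to approximate a measure $\mu\in\mathcal P$ consisting of finitely many atoms in $\Omega$. Let $u_1$ be the free solution at time $T$, and let $\eta>0$. Choose $B$ so small that the concentric ball of double radius contains no atom and has $u_1$-mass at most $\eta$.

Take a fine cubic grid, and a closed cell $\mathcal C_0\subset U\cap\Omega$ containing a fixed point of $U\cap\Omega$. Consider the closed cells that can be joined to $\mathcal C_0$ by a chain of cells in $\Omega$, consecutive ones sharing a face. For a small mesh they carry $u_1$-mass at least $1-\eta$. List those that do not meet $B$ as $\mathcal C_1,\mathcal C_2,\dots$, in order of nondecreasing chain distance from $\mathcal C_0$. Let $O_i$ be open cubes concentric with the $\mathcal C_i$, of a common slightly smaller size, such that $\sum_i\int_{O_i}u_1\ge1-3\eta$.

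Let $\mathcal T$ be the compact set swept by closed cubes of this size as they slide between the centers of adjacent cells in $\Omega$. Since $d\ge2$, it contains no vertex of the grid. The mass of each cube tends to zero with the mesh. We can therefore distribute the cubes among the atoms, and choose distinct points $x_i\in\Omega\setminus(\mathcal T\cup B)$ near those atoms, so that
$$\sum_i\Big(\int_{O_i}u_1\Big)\delta_{x_i}$$
is within $C\eta$ of $\mu$ in the bounded Lipschitz distance.

Now treat $O_1,O_2,\dots$ in turn, holding all the other sets.

- Slide $O_i$ into $\mathcal C_0$ along a shortest chain. The cells it crosses have already been vacated or were discarded.
- Compress it to $B(x_*,4\epsilon)$ by (4.3).
- Translate this ball to $x_i$ along a polygonal path in $\Omega$ that avoids the closures of the held sets. Such a path exists because these closures are disjoint, compact and convex.

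The path is chosen before $\epsilon$. We take $\epsilon$ so small that the moving closed ball stays in $\Omega$ and avoids the closures of the held sets. We also require that its final position $B_i$ has radius less than $\eta$ and that $\overline{B_i}$ avoids $\mathcal T$, $B$ and the other points $x_j$.

We have proved that $(O_i)\to(B_i)$. Let the solution evolve freely until a time $t_1$ close to $T$, and apply (4.1) on $[t_1,T]$, with compact sets that nearly fill the $O_i$ and with a sufficiently small error. The $B_i$ are disjoint and the total mass is one, so $u(T)$ is within $C\eta$ of $\mu$. $\square$

**Corollary 4.2.** *Let $\bar u$ be a free solution and $\delta_0>0$. For every $u_0\in\mathcal P$, one can achieve $\|u(T/2)-\bar u(T/2)\|<\delta_0$ by a smooth control with values in $\mathcal H_\Gamma$, supported in $(0,T/4)$. One can also achieve it by a control $p(t)E_{q(t)}$, where $p\in C_c^\infty(0,T/4)$ and $q$ is a step function with values in $\omega$ that does not depend on $u_0$.*

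*Proof.* Apply Theorem 4.1 at time $T/4$, with target $\bar u(T/4)$, and let the solution evolve freely afterwards. This proves the first claim.

The same argument gives, for each $u_0$, a control $b=\sum_ip_i(t)E_{q_i}$ with error less than $\delta_0/2$. By continuity and the compactness of $\mathcal P$, finitely many such controls serve all initial data. Let $q_1,\dots,q_M$ be all the positions that occur. Choose smooth $1$-periodic functions $\chi_i$ of mean one, supported in $((i-1)/M,i/M)$ modulo $1$. The fields
$$b_n=\sum_i\chi_i(nt)p_i(t)E_{q_i}$$
have the required form, with a path that depends only on $n$, and they converge weakly-$*$ in $L^\infty$ to $b$.

Let $u_n$ be the corresponding solutions, with initial data converging in $\mathcal P$ to some $u_0$. They converge in $L^2$ at small positive times. From then on they are bounded in $L^2(H^1)\cap H^1((H^1)')$. By the Aubin–Lions lemma we can pass to the limit in (2.1). Thus $u_n(T/4)\to u(T/4)$ weakly, and $u_n(T/2)\to u(T/2)$ in $L^2$. Since $\mathcal P$ is compact, the convergence is uniform in the initial datum. It remains to fix $n$ large. $\square$

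## 5. Applications

We now verify (Q) for the two actuators. Throughout this section, $\psi$ is an adjoint solution with $\|\psi(t_0+\tau)\|\le1$, and $I=[t_0,t_0+\tau/2]$. By (2.4),
$$\sup_{t\in I}\big(\|\psi(t)\|_{C^4}+\|\psi_t(t)\|_{C^2}\big)\le N:=C\tau^{-(4+d)/2}.$$
Constants may depend on $k$, but not on $t_0$, $\tau$, $r$ or $\psi$.

### 5.1. Electrodes on a part of the wall

We begin in the half-space $\{X=(X',X_d):X_d>0\}$. Fix $k\ge3$. A *profile* is a real function $G=\Delta_{X'}^kG_0$, with $G_0\in C_c^\infty((0,1)\times\{|X'|<1\})$. Let $H$ and $Z$ be the decaying solutions of
$$\Delta H=0,\qquad Z_t=\Delta Z,\qquad-\partial_dH=-\partial_dZ=G\ \text{ on }\{X_d=0\},\qquad Z|_{t\le0}=0.$$
The function $H$ is obtained by applying $\Delta_{X'}^k$ to a single layer potential of $G_0$, and $Z$ has Gaussian decay. So, for $0\le t\le1$, both functions and their derivatives are $O((1+|X|)^{-d-4})$. Define
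$$J=\iint Z\,\nabla_{X'}H\,dX\,dt,\qquad M_{ij}=\iint X_i\,Z\,\partial_jH\,dX\,dt.$$

**Proposition 5.1.** *There are profiles $G_i^\pm$, $1\le i\le d-1$, with $J=\pm e_i$, and profiles $G_d^\pm$ with $J=0$ and $M_{dd}=\pm1$.*

*Proof.* Take the Fourier transform in $(t,X')$, with dual variables $(\lambda,\xi)$. Let $\zeta=(|\xi|^2+i\lambda)^{1/2}$, with $\operatorname{Re}\zeta>0$. Then
$$\widehat H=|\xi|^{-1}e^{-|\xi|X_d}\widehat G,\qquad\widehat Z=\zeta^{-1}e^{-\zeta X_d}\widehat G.$$
By Plancherel's formula,
$$
\begin{aligned}
(2\pi)^dJ&=\int|\widehat G|^2\,\frac\xi{|\xi|}\operatorname{Im}\frac1{\zeta(\zeta+|\xi|)}\,d\lambda\,d\xi,\\
(2\pi)^dM_{dd}&=-\int|\widehat G|^2\operatorname{Re}\frac1{\zeta(\zeta+|\xi|)^2}\,d\lambda\,d\xi.
\end{aligned}
$$
The first multiplier is invariant under $(\lambda,\xi)\mapsto(-\lambda,-\xi)$, and the second is even in each of $\lambda$ and $\xi$. After multiplication by $|\xi|^{4k}$, both are continuous with polynomial growth.

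Let $\xi=e_1$ and $\lambda>0$. Then $\arg\zeta(\zeta+1)\in(0,\pi/2)$, so the first multiplier does not vanish. The argument of $\zeta(\zeta+1)^2$ tends to $0$ as $\lambda\to0$ and to $3\pi/4$ as $\lambda\to\infty$. Hence the second multiplier takes both signs.

Fix a nonzero $\chi\in C_c^\infty((0,1)\times\{|X'|<1\})$, even in $X'$, and $\lambda_0>0$. For
$$G_0=\chi(t/R^2,X'/R)\cos(\lambda_0t+X_1),$$
the normalized measure $|\widehat G_0|^2\,d\lambda\,d\xi$ concentrates at $\pm(\lambda_0,e_1)$ as $R\to\infty$, with all its moments bounded. Thus $J\ne0$ for large $R$. For
$$G_0=\chi(t/R^2,X'/R)\cos(\lambda_0t)\cos X_1,$$
we have $J=0$ by parity. For large $R$, the coefficient $M_{dd}$ is negative if $\lambda_0$ is small and positive if $\lambda_0$ is large.

A parabolic dilation restores the support condition and multiplies $J$ and $M_{dd}$ by positive factors. An orthogonal change of $X'$ and multiplication of $G$ by a constant complete the construction. $\square$

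For $y\in\Gamma_2$, choose boundary normal coordinates $X$ centered at $y$, depending smoothly on $y$, with $X_d=\operatorname{dist}(x,\partial\Omega)$ and with Euclidean metric at $X=0$. Given a profile and a slot $[t_*,t_*+r)\subset I$, define $g$ by
$$g\,d\sigma=r^{-1}G\Big(\frac{t-t_*}{r^2},\frac{X'}r\Big)\,dX',$$
where $d\sigma$ is surface measure. For small $r$, this function is supported in $\Gamma_3$ and has zero mean. Let $b=\nabla h$, where $\Delta h=0$ and $\partial_\nu h=g$.

**Proposition 5.2.** *For small $r$, the field $b$ is a pulse of scale $r$ and order $k$, and*
$$\Big|\frac{Q_b(\psi)}{\bar u(t_*,y)\,r^{d+1}}-J\cdot\nabla_{X'}\psi-r\sum_{i,j}M_{ij}\partial_{ij}\psi\Big|\le C\big(r|\nabla\psi|+r^2N\big).\tag{5.1}$$
*Here the derivatives of $\psi$ are taken in the coordinates $X$, at $(t_*,0)$.*

*Proof.* Schauder estimates give $\|b\|_{C^l}\le Cr^{-2l-2}$ for $l\le k$. Let $z=\mathcal L(b\bar u)$ and $t\ge t_*+r$. Let $\psi_f$ be the adjoint solution with value $f$ at time $t$. At each earlier time, let $\Theta$ be the zero-mean solution of
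$$\Delta\Theta=\operatorname{div}(\bar u\nabla\psi_f),\qquad\partial_\nu\Theta=0.$$
By (2.3),
$$\langle z(t),f\rangle=\iint\nabla h\cdot\nabla\Theta=\int\!\!\int_{\partial\Omega}g\,\Theta.$$
On the time support of $g$, we have $\|\Theta\|_{C^{2k}}\le C\|\psi_f\|_{C^{2k+1}}\le Cr^{-k-(d+1)/2}\|f\|$. Moving $\Delta_{X'}^k$ onto $\Theta$, we obtain
$$\|z(t)\|\le Cr^{2k+d}\,r^{-k-(d+1)/2}\le r^k.$$
This proves (3.1).

Now let $t_*\le t\le t_*+r^2$. Put $\bar u_*=\bar u(t_*,y)$ and $\varrho=r+|x-y|$. With a fixed cutoff $\chi$ in the chart, equal to $1$ near $X=0$, define
$$h^0=\chi\,H\Big(\frac{t-t_*}{r^2},\frac Xr\Big),\qquad z^0=\bar u_*\chi\,Z\Big(\frac{t-t_*}{r^2},\frac Xr\Big).$$
By scaling, for $j=0,1,2$,
$$\|\varrho^jz^0\|+r\|\varrho^j\nabla h^0\|+r\|\varrho^j\nabla z^0\|+r^2\|\varrho^jz^0_t\|\le Cr^{d/2+j}.\tag{5.2}$$
Where $\chi\neq1$, the rescaled functions $H$, $Z$ and their first derivatives are $O(r^{d+2})$. The metric and the volume density differ from the Euclidean ones by $O(\varrho)$. Testing the half-space equations with $\chi\phi$, for $\phi\in H^1(\Omega)$, we therefore find
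$$\Big|\int_\Omega\nabla h^0\cdot\nabla\phi-\int_{\partial\Omega}g\phi\Big|\le Cr^{d/2}\|\phi\|_{H^1},$$
$$\Big|\int_\Omega\big(z^0_t\phi+(\nabla z^0-Fz^0)\cdot\nabla\phi\big)-\bar u_*\int_{\partial\Omega}g\phi\Big|\le Cr^{d/2}\big(\|\nabla\phi\|+r^{-1}\|\phi\|\big).$$

The first inequality and Poincaré's inequality give $\|\nabla(h-h^0)\|\le Cr^{d/2}$. Together with (5.2), this implies $\|(\bar u-\bar u_*)\nabla h\|\le Cr^{d/2}$. The right-hand side of equation (2.1) for $z$ is thus $\bar u_*\int_{\partial\Omega}g\phi+O(r^{d/2}\|\nabla\phi\|)$. Subtracting and taking $\phi=z-z^0$, we get
$$\frac d{dt}\|z-z^0\|^2\le Cr^{-2}\|z-z^0\|^2+Cr^d.$$
Both functions vanish at $t_*$, so $\|z-z^0\|\le Cr^{d/2+1}$. Using (5.2) again,
$$\int_\Omega\varrho^j\,|z\nabla h-z^0\nabla h^0|+\int_\Omega\varrho^{j+1}|z^0\nabla h^0|\le Cr^{d+j},\qquad j=0,1.\tag{5.3}$$

We have $|\nabla\psi(t,x)|\le|\nabla\psi(t_*,y)|+CN\varrho$. In $Q_b(\psi)$ we may therefore replace $z\nabla h$ by $z^0\nabla h^0$, and then the metric and volume by the Euclidean ones. By (5.3), the total error is at most $Cr^{d+2}(|\nabla\psi(t_*,y)|+rN)$. Finally, insert
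$$\nabla_X\psi(t,X)=\nabla_X\psi(t_*,0)+D_X^2\psi(t_*,0)X+O(N\varrho^2),\qquad\partial_d\psi(t_*,0)=0.$$
The remainder and the removal of $\chi$ cost $O(r^{d+3}N)$. Rescaling the remaining integrals gives (5.1). $\square$

**Proof of Theorem 3.1.** Let $r\le e^{-C_k/\tau}$, with $C_k$ large, and set $\rho=r^{1/(d+1)}$. Choose a $\rho$-net of $\Gamma_2$ with at most $C\rho^{1-d}$ points. Divide $I$ into intervals of length between $\rho$ and $2\rho$. In each of them, place one pulse for each point of the net and each of the $2d$ profiles of Proposition 5.1. Their slots can be chosen disjoint, since $C\rho^{1-d}r\le\rho$. Set $\mu=r^{-d-2}\max_jQ_{b_j}(\psi)^+$.

For $i<d$, formula (5.1) gives $\pm\partial_i\psi\le C(\mu+rN)$ at the points $(t_*,y)$ where $G_i^\pm$ is applied. The tangential derivatives are $CN$-Lipschitz in $(t,y)$, and the normal derivative vanishes. Hence
$$|\nabla\psi|\le C(\mu+\rho N)\quad\text{on }I\times\Gamma_2.$$
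By interpolation on $\Gamma_2$ with the third derivatives, the second tangential derivatives are bounded by $C\epsilon$, where
$$\epsilon=\rho^{-1/2}\mu+\rho^{1/2}N.$$
The mixed derivatives $\partial_i\partial_d\psi$, $i<d$, vanish on the wall by the Neumann condition.

Formula (5.1) now gives $\pm\partial_d^2\psi\le C\epsilon$ at the points where $G_d^\pm$ is applied. By Lipschitz continuity, $|\partial_d^2\psi|\le C\epsilon$ on $I\times\Gamma_2$. The adjoint equation then yields $|\psi_t|\le C\epsilon$ on the same set. From Proposition 2.2,
$$\|\psi(t_0)\|_\circ\le e^{C/\tau}\big(\rho^{-1/2}\mu+\rho^{1/2}\big).$$
If $C_k$ is large, $e^{C/\tau}\le\rho^{-1/4}$. Thus (Q) holds with $m=d+3$ and $\vartheta=1/(4d+4)$.

Use Corollary 4.2 on $[0,T/2]$ and Proposition 3.4 on $[T/2,T]$. The resulting field $b$ is smooth, and $g=b\cdot\nu$ is the required control. $\square$

### 5.2. A point charge outside the container

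Let $F=-\nabla V$, and let $\bar u$ be the Gibbs density. Write $[A,B]=(A\cdot\nabla)B-(B\cdot\nabla)A$, and define
$$\Lambda(t,q_1,q_2)=\int_\Omega\bar u\,[E_{q_1},E_{q_2}]\cdot\nabla\psi(t)\,dx.$$

Choose $p_1\in C_c^\infty\big((0,\tfrac14)\cup(\tfrac12,\tfrac34)\big)$ with $\int_0^{1/4}p_1=1$. Adjust it on $(\tfrac12,\tfrac34)$ so that all its moments of order less than $k+d$ vanish. Let $p_2(t)=p_1(t-\tfrac14)$ and $P_i(t)=\int_0^tp_i$. The supports of $p_1$ and $p_2$ are disjoint, and
$$\int P_ip_i=0,\qquad\int P_1p_2=-\int P_2p_1=1.\tag{5.4}$$
For $q_1,q_2\in\omega$ and a slot $[t_*,t_*+r)\subset I$, the field
$$b=\sum_{i=1}^2p_i\Big(\frac{t-t_*}{r^2}\Big)E_{q_i}$$
is produced by a single charge that alternates between $q_1$ and $q_2$.

**Proposition 5.3.** *For small $r$, this field is a pulse of scale $r$ and order $k$, and*
$$|r^{-4}Q_b(\psi)-\Lambda(t_*,q_1,q_2)|\le Cr^{1/2}N.$$

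*Proof.* Clearly $\|b\|_{C^l}\le Cr^{-2l}$ for $l\le k$. Let $z=\mathcal L(b\bar u)$. For $t\ge t_*+r$, Taylor's formula in time, applied in (2.3) with the bounds (2.4), gives
$$\|z(t)\|\le Cr^{2+2(k+d)}\,r^{-(k+d)-(1+d)/2}\le r^k.$$

By (2.2), $z=O(r)$ in both $C(L^2)$ and $L^2(H^1)$. For $\phi\in C^2(\overline\Omega)$, integration by parts and the trace inequality give
$$\Big|\int_\Omega(\nabla z-Fz)\cdot\nabla\phi\Big|\le C\|\phi\|_{C^2}\|z\|^{1/2}\|z\|_{H^1}^{1/2}.$$
Over a time interval of length $r^2$, the right-hand side has integral $O(r^{5/2}\|\phi\|_{C^2})$. So, during the pulse, (2.1) yields
$$\langle z(t),\phi\rangle=r^2\sum_iP_i\Big(\frac{t-t_*}{r^2}\Big)\int_\Omega\bar u\,E_{q_i}\cdot\nabla\phi+O\big(r^{5/2}\|\phi\|_{C^2}\big).$$
Take $\phi=E_{q_j}\cdot\nabla\psi(t)$, and note that $\|\psi(t)-\psi(t_*)\|_{C^2}\le r^2N$. Multiply by $p_j((t-t_*)/r^2)$, integrate in time and sum over $j$. The claim follows from (5.4). $\square$

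**Proposition 5.4.** *Assume (ND). There are $C>0$ and $\alpha\in(0,1]$ such that, if $|\Lambda|\le\epsilon$ on $I\times\omega\times\omega$, then $\|\psi(t_0)\|_\circ\le e^{C/\tau}\epsilon^\alpha$.*

*Proof.* We may assume $0<\epsilon\le1$. Call a quantity *small* if it is bounded by $e^{C/\tau}\epsilon^\alpha$, uniformly for $t\in I$, with $C,\alpha>0$ independent of $t_0$, $\tau$, $\epsilon$ and $\psi$.

**First step.** Let $\mathcal O$ be the unbounded component of $\mathbb R^d\setminus\overline\Omega$. The function $\Lambda(t,\cdot,\cdot)$ is harmonic on the connected set $\mathcal O\times\mathcal O$, and is bounded by $CN$ on its compact subsets. By the three-balls inequality, it is small on each fixed compact subset.

Let $\chi\in C_c^\infty(\mathbb R^d)$ equal $1$ on an open ball containing $\overline\Omega$. For every entire harmonic function $h$,
$$\nabla h(x)=c_d\int E_q(x)\,\Delta(\chi h)(q)\,dq,\qquad x\in\overline\Omega,$$
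where $c_d$ is a dimensional constant and $\Delta(\chi h)$ is supported in a fixed compact subset of $\mathcal O$. Apply this to
$$h_1=e^{(-i\xi-\eta)\cdot x/2},\qquad h_2=e^{(-i\xi+\eta)\cdot x/2},$$
where $\xi,\eta\in\mathbb R^d$, $\eta\perp\xi$ and $|\eta|=|\xi|$. These functions are harmonic, and
$$[\nabla h_1,\nabla h_2]=-\tfrac12|\xi|^2\,\eta\,e^{-i\xi\cdot x}.$$

Set $W=1_\Omega\bar u\nabla\psi$, and let $w=\partial_iW_j-\partial_jW_i$ for any pair $i,j$. Since $\xi_ie_j-\xi_je_i$ is orthogonal to $\xi$, bilinearity shows that $e^{-C|\xi|}|\xi|^2|\widehat w(\xi)|$ is small, uniformly in $\xi$. We also have $|\widehat w(\xi)|\le CN|\xi|$. Taking a geometric mean with weights $1/3$ and $2/3$, we obtain
$$|\widehat w(\xi)|\le e^{C/\tau}\min\big\{|\xi|,\ e^{C|\xi|}\epsilon^\alpha\big\}.\tag{5.5}$$

**Second step.** Fix a ball $B'\Subset\Omega$ centered on $\Sigma$, and let $B''$ be the concentric ball of half the radius. Expand $\psi(t)$ in the Neumann eigenfunctions of $-\Delta+\nabla V\cdot\nabla$, and multiply the mode with eigenvalue $\lambda$ by $\cosh(\sqrt\lambda\,s)$. The resulting function $\Psi(x,s)$ solves
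$$(\partial_s^2+\Delta-\nabla V\cdot\nabla)\Psi=0,\qquad\|\Psi\|_{L^2(\Omega\times(-1,1))}\le e^{C/\tau}.$$
Interior analytic estimates for elliptic equations [19] give $|\partial^\beta\psi|\le e^{C/\tau}C^{|\beta|}\beta!$ in $B'$. The same bounds hold there for $w=\partial_i\bar u\,\partial_j\psi-\partial_j\bar u\,\partial_i\psi$.

Choose $\chi_n\in C_c^\infty(B')$, equal to $1$ on $B''$, with $|\partial^\beta\chi_n|\le(Cn)^{|\beta|}$ for $|\beta|\le n$; see [14, Section 1.4]. For some constant $A$,
$$|\widehat\chi_n(\xi)|\le(An/|\xi|)^n,\qquad|\widehat{\chi_nw}(\xi)|\le e^{C/\tau}(An/|\xi|)^n.\tag{5.6}$$
Let $n\ge d+3$ and $|\xi|\le2An$. Split the convolution $\int\widehat\chi_n(\xi')\widehat w(\xi-\xi')\,d\xi'$ at $|\xi'|=2An$. By (5.5), (5.6) and $|\widehat\chi_n|\le C$,
$$|\widehat{\chi_nw}(\xi)|\le e^{C/\tau}\big(e^{Cn}\epsilon^\alpha+n^{d+1}2^{-n}\big).$$
For $|\xi|>2An$ we use (5.6) directly. Fourier inversion then gives
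$$\|w\|_{C^2(B'')}\le e^{C/\tau}\big(e^{Cn}\epsilon^\alpha+e^{-n/2}\big).$$
With $n=d+3+\lfloor c\log(1/\epsilon)\rfloor$ and $c>0$ sufficiently small, we conclude that $\|w\|_{C^2(B'')}$ is small.

**Third step.** We finish by an algebraic elimination in the spirit of [10]. Near the center of $B''$, take a box of coordinates $(\sigma,Y)$ with $\sigma=V$. Since $\nabla\bar u=-\bar u\nabla V\neq0$ there, the second step says that $\nabla_Y\psi$ is small in $C^2$. By (2.4), $\partial_t^2\nabla\psi$ is bounded by $e^{C/\tau}$. Interpolation in time shows that $\nabla_Y\psi_t$ is small too.

Put $\phi(t,\sigma)=\psi(t,\sigma,0)$. The difference $\psi-\phi(t,V)$ is small, together with its time derivative and its first two space derivatives. By the adjoint equation,
$$\phi_t+|\nabla V|^2(\phi_{\sigma\sigma}-\phi_\sigma)+\Delta V\,\phi_\sigma$$
is small in the box.

By (ND) and analyticity, the functions $1$, $|\nabla V|^2$, $\Delta V$ are linearly independent on every open part of $\Sigma$. Hence there are three values of $Y$ at which they form an invertible matrix, uniformly for $\sigma$ in a small interval. It follows that $\phi_t$ and $\phi_\sigma$ are small on this interval. Thus $\psi_t$ and $\nabla\psi$ are small on a fixed ball, and Proposition 2.2 applies. $\square$

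**Proof of Theorem 3.2.** Let $r\le e^{-C_k/\tau}$, with $C_k$ large, and set $\rho=r^{1/(2d+2)}$. Take a $\rho$-net of $\omega\times\omega$ with at most $C\rho^{-2d}$ points. Divide $I$ into intervals of length between $\rho$ and $2\rho$, and place in each of them one pulse for each point of the net. Disjoint slots are available because $C\rho^{-2d}r\le\rho$.

Set $\mu=r^{-4}\max_jQ_{b_j}(\psi)^+$. The function $\Lambda$ is $CN$-Lipschitz and is antisymmetric in $(q_1,q_2)$. By Proposition 5.3, $|\Lambda|\le\mu+C\rho N$ on $I\times\omega\times\omega$. Proposition 5.4 gives
$$\|\psi(t_0)\|_\circ\le e^{C/\tau}(\mu+\rho)^\alpha\le e^{C/\tau}\big(\rho^{\alpha-1}\mu+\rho^\alpha\big).$$
If $C_k$ is large, $e^{C/\tau}\le\rho^{-\alpha/2}$. Thus (Q) holds with $m=5$ and $\vartheta=\alpha/(4d+4)$.

Use Corollary 4.2 on $[0,T/2]$ and Proposition 3.4 on $[T/2,T]$. In both, the successive positions of the charge are independent of $u_0$. We obtain $b=p(t)E_{q(t)}$, where the jumps of $q$ accumulate only at $T_*$ and $p$ vanishes near each jump before $T_*$. Since $|E_q|$ is bounded below on $\overline\Omega$, estimate (3.3) shows that all derivatives of $p$ tend to zero at $T_*$. Hence $p\in C_c^\infty(0,T)$. $\square$

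## References

[1] F. Alabau-Boussouira, P. Cannarsa, C. Urbani, Exact controllability to eigensolutions for evolution equations of parabolic type via bilinear control, *NoDEA* 29 (2022).

[2] F. Alabau-Boussouira, P. Cannarsa, C. Urbani, Bilinear control of evolution equations with unbounded lower order terms. Application to the Fokker–Planck equation, arXiv:2303.04465.

[3] K. Ammari, T. Hmidi, H. Yang, Boundary control of two-dimensional point-vortex systems, arXiv:2610.11564.

[4] A. S. Avaro, L. V. Gebhard, G. Amselem, C. N. Baroud, Zero-mean oscillations drive recirculations in potential flows at vanishing Reynolds number, arXiv:2609.31196.

[5] J. M. Ball, J. E. Marsden, M. Slemrod, Controllability for distributed bilinear systems, *SIAM J. Control Optim.* 20 (1982).

[6] K. Beauchard, F. Marbach, Unexpected quadratic behaviors for the small-time local null controllability of scalar-input parabolic equations, *J. Math. Pures Appl.* 136 (2020).

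[7] A. P. Calderón, On an inverse boundary value problem, in *Seminar on Numerical Analysis and its Applications to Continuum Physics*, Rio de Janeiro, 1980.

[8] J.-M. Coron, *Control and Nonlinearity*, AMS, 2007.

[9] A. Duca, E. Pozzoli, C. Urbani, On the small-time bilinear control of a nonlinear heat equation: global approximate controllability and exact controllability to trajectories, arXiv:2407.10521.

[10] M. Duprez, P. Lissy, Bilinear local controllability to the trajectories of the Fokker–Planck equation with a localized control, arXiv:1909.02831.

[11] K. Elamvazhuthi, H. Kuiper, S. Berman, Controllability to equilibria of the 1-D Fokker–Planck equation with zero-flux boundary condition, arXiv:1703.07306.

[12] E. Fernández-Cara, M. González-Burgos, S. Guerrero, J.-P. Puel, Null controllability of the heat equation with boundary Fourier conditions: the linear case, *ESAIM Control Optim. Calc. Var.* 12 (2006).

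[13] O. Glass, T. Horsin, Approximate Lagrangian controllability for the 2-D Euler equation. Application to the control of the shape of vortex patches, *J. Math. Pures Appl.* 93 (2010).

[14] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.

[15] R. Kohn, M. Vogelius, Determining conductivity by boundary measurements, *Comm. Pure Appl. Math.* 37 (1984).

[16] O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva, *Linear and Quasilinear Equations of Parabolic Type*, AMS, 1968.

[17] J.-L. Lions, B. Malgrange, Sur l'unicité rétrograde dans les problèmes mixtes paraboliques, *Math. Scand.* 8 (1960).

[18] F. Marbach, Time-iteration methods for controllability, arXiv:2602.19272.

[19] C. B. Morrey, L. Nirenberg, On the analyticity of the solutions of linear elliptic systems of partial differential equations, *Comm. Pure Appl. Math.* 10 (1957).

[20] A. Porretta, On the planning problem for the mean field games system, *Dyn. Games Appl.* 4 (2014).
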